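# Optimal Graphons for Human-Machine Coordination below Saturation: Nested Block Models that Split the Agent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a graphon of prescribed edge density that maximizes adoption of the risky action in a stag hunt under logit learning. Throughout, the difficulty is $\theta<1/2$ and rationalities are bounded by a constant less than $4$. For two agent types, Wang, Phi, and Vasconcelos stated that every local maximizer is a stochastic block model (SBM) with one block per type. We disprove this statement and prove a replacement for arbitrary rationality profiles, under an explicit non-saturation condition. Every $L^1$-local maximizer satisfying the condition is $\{0,1\}$-valued, with nested neighborhoods that grow with rationality. With $K$ types, it is an SBM with at most $4K+18$ blocks. The condition holds at every density when rationalities are below an explicit threshold, and it always holds when $\theta\ge0.44$. Some restriction is necessary: on an open set of parameters we find all global maximizers, and some are not SBMs with any finite number of blocks. Without the condition, $Kk$ blocks achieve the optimal value up to $O(k^{-2})$.

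## I. Introduction

Teams of people and machines often face tasks that pay off only when enough members commit to them. The stag hunt [2] is the standard model of this situation. Experiments show that placing autonomous agents in a human network can change how well the group coordinates [3]. A designer with a limited number of links must therefore decide how to distribute them among agents who make mistakes at different rates.

Wang, Phi, and Vasconcelos [1] posed this question for graphon games [4] with logit learning. Their Theorem 1 states that, for two rationality levels, every local maximizer is constant on the human-human, human-machine, and machine-machine blocks. They conjecture the global optimality of such models and leave continuous rationality profiles open. Their proof averages over relabelings of the agents. It treats the fixed-point iterates of a relabeled graphon as equal to the original iterates, although the two agree only after relabeling. We show that the conclusion also fails.

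Earlier work on network design suggests a different structure. For identical agents with linear best responses, Belhaj, Bervoets, and Deroïan [5] showed that efficient networks have nested neighborhoods. Sun, Zhao, and Zhou [6] extended this to objectives that increase with walk counts, a line of work going back to Ahlswede and Katona [7]. Those arguments move links from one agent to another and rely on increasing returns. They do not apply to the logit response, which is concave and differs between agents. Indeed, regular graphs are optimal in some regimes of a related finite model [8].

Our main result applies when the logit response is not saturated, in the sense of Assumption 1 below. Under that assumption, every $L^1$-local maximizer is nested and ordered by rationality, for any rationality profile (Theorem 1). With $K$ types it has at most $4K+18$ blocks (Theorem 2). With two types, one of them must split, except possibly at two densities (Corollary 1). The assumption cannot simply be dropped (Theorem 3). When it fails, we do not determine in general whether some finite SBM is exactly optimal.

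We adapt two known techniques. The first is to show that each row of an optimal graphon maximizes a functional, as Radin and Sadun [9] do with their "worth" in entropy problems. The second is to vary the masses of agents inside a clique or an independent set, which Lu [10] uses to bound the number of steps in extremal eigenvalue problems. The new ingredients are a comparison of agents with different concave responses and a construction of orthogonal improving directions.

Sections II and III describe the model and the design problem. Section IV gives the optimality conditions, and Section V proves the structure theorems. Section VI treats edge allocation without Assumption 1. Section VII revisits the example of [1], and Section VIII lists open questions.

## II. Problem Setup

We use the model of [1]. The agents form the interval $[0,1]$. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. For $\rho\in(0,1)$, let $\mathcal W_\rho$ be the set of graphons with $\iint W=\rho$. We also write $W$ for the integral operator with this kernel, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product.

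A *row* is a measurable function $w:[0,1]\to[0,1]$, and rows are compared almost everywhere. Agent $x$ has row $W_x=W(x,\cdot)$ and degree $D(x)=\int W_x$.

### A. Graphon Coordination Game

Suppose each agent $y$ hunts stag with probability $a(y)$. Then agent $x$ earns $\int W(x,y)(a(y)-\theta)\,dy$ from stag and $0$ from hare. We assume $0<\theta<1/2$ and put $c=1/2-\theta$.

### B. Rationality Profiles and Block Models

Agents are listed in order of rationality. Thus the profile $\beta$ is positive and nondecreasing, and we always assume $\bar\beta:=\sup\beta<4$. If $\beta$ takes $K$ values, its level sets are the $K$ *types*. The *bimodal* profile equals $\beta_H$ on the humans $[0,\ell)$ and $\beta_M>\beta_H$ on the machines $[\ell,1]$.

A graphon is an *SBM with $n$ blocks* if it is a.e. constant on each product of two cells of a measurable partition into $n$ cells. It is *type-aligned* if the cells can be taken to be the types.

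## III. Logit Learning Dynamics

Define
$$h(L)=\frac1{1+e^{-L}}-\theta=c+\tfrac12\tanh(L/2),\qquad f_x(s)=h(\beta(x)s).$$
In terms of $v=a-\theta$, a steady state of the logit dynamics solves
$$v(x)=f_x(z(x)),\qquad z=Wv. \tag{1}$$
The map in (1) is a contraction on $L^\infty$ with constant $\bar\beta/4$, and it preserves the set $\{c\le v\le1\}$. So the steady state is unique and lies in that set.

We write $L=\beta z$ and $u=v-c=a-1/2$. The function $h$ is concave on $[0,\infty)$, and
$$h'=\tfrac14-u^2,\qquad h''=-2uh',\qquad u/h'=\sinh L. \tag{2}$$

### A. Optimization Problem

The designer maximizes the aggregate adoption
$$J(W)=\int a=\theta+\int v$$
over $\mathcal W_\rho$. By a *local maximizer* we mean one for the $L^1$ distance. No topology is specified in [1]. Our counterexamples to its theorem are global maximizers, so they do not depend on this choice.

### B. Sensitivity and Existence

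Let $g(x)=f_x'(z(x))\in(0,\bar\beta/4]$. The adjoint variable $\mu$ of [1] is the unique bounded solution of
$$\mu=gq,\qquad q=1+W\mu.$$
It satisfies $1\le q\le(1-\bar\beta/4)^{-1}$. We also set
$$\nu=\frac\mu v,\qquad \tau=\beta uq,\qquad \kappa=\frac\tau\nu=v\sinh L=\frac{(a-\frac12)(a-\theta)}{a(1-a)}. \tag{3}$$
By (2), $q(x)f_x''(z(x))=-2\tau(x)g(x)$.

We define all these quantities at every $x$ by the formulas above. They are then continuous functions of the pair $(\beta(x),W_x)\in\mathbb R\times L^1$. Call $x$ *typical* if each neighborhood of its pair contains the pairs of a positive measure of agents. By separability, almost every agent is typical.

**Lemma 1.** *Let $W'=W+U$ be a graphon with steady state $v'=v+\delta v$ and $z'=z+\delta z$. Then $\|\delta v\|_p+\|\delta z\|_p=O(\|Uv\|_p)$ for $p=1,\infty$, and*
$$J(W')-J(W)=\int q\,(\delta v-g\,\delta z)+\langle\mu,Uv'\rangle. \tag{4}$$
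*The first integrand is $O(\delta z^2)$. The implied constants depend only on $\bar\beta$.*

*Proof.* The norm bound follows from $\delta z=W'\delta v+Uv$ and $|\delta v|\le\frac{\bar\beta}4|\delta z|$. For (4), write $\int\delta v=\langle q-W\mu,\delta v\rangle$ and substitute $W\delta v=\delta z-Uv'$. The bound on the integrand is Taylor's theorem. ∎

**Proposition 1.** *If there are finitely many types, $J$ attains its maximum on $\mathcal W_\rho$.*

*Proof.* By Lemma 1, $J$ is $L^1$-continuous. Hence there is a maximizing sequence $W_n$ of step graphons on interval partitions refining the types. Rearrange the intervals so that $z_n$ is nondecreasing on each type.

By Helly's selection theorem and weak compactness, along a subsequence $z_n\to z$ pointwise and $W_n\to W\in\mathcal W_\rho$ weakly in $L^2$. Then $v_n\to v$ in $L^2$, where $v(x)=f_x(z(x))$, so $W_nv_n\to Wv$ weakly. Thus $z=Wv$ and $J(W)=\lim J(W_n)$. ∎

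## IV. Optimality Conditions

The switching rule of [1], which is part (ii) below, comes from small changes of the edge weights. Replacing the entire rows of a few agents gives more information.

**Lemma 2.** *Let $W$ be a local maximizer. There is $\Lambda\in\mathbb R$ such that the following hold for every typical $x$.*

*(i) The row $W_x$ maximizes, over all rows $w$,*
$$P_x(w)=f_x(\langle w,v\rangle)\,\bigl(1+\langle w,\mu\rangle\bigr)-\Lambda\int w.$$

*(ii) Let $G(x,y)=\mu(x)v(y)+v(x)\mu(y)$. For a.e. $y$, we have $W(x,y)=1$ if $G(x,y)>\Lambda$, and $W(x,y)=0$ if $G(x,y)<\Lambda$.*

*(iii) Suppose $w$ maximizes $P_x$, with $\langle w,v\rangle=z(x)$ and $1+\langle w,\mu\rangle=q(x)$. Then $\nu(y)\le\tau(x)$ for a.e. $y$ with $0<w(y)<1$.*

*Consequently,*
$$\kappa(x)\kappa(y)\ge1\quad\text{for a.e. }(x,y)\text{ with }0<W(x,y)<1. \tag{5}$$

*Proof.* For a typical $x$ and a row $w$, put
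$$\Gamma=f_x(\langle w,v\rangle)(1+\langle w,\mu\rangle)-v(x)q(x),\qquad \Delta=\int w-D(x).$$
Take any two pairs $(x_1,w_1)$ and $(x_2,w_2)$ with $\Delta_1>0>\Delta_2$. Such pairs exist because $0<\rho<1$.

Choose disjoint small sets $E_1,E_2$ of agents whose rationalities and rows are within $\delta$ of those of $x_1,x_2$, respectively. Let $E=E_1\cup E_2$ and $\varepsilon=|E|$. Set $W'(x,y)=W'(y,x)=w_i(y)$ for $x\in E_i$ and $y\notin E$, and leave $W$ unchanged elsewhere. The density changes by
$$2\sum_i|E_i|\bigl(\Delta_i+O(\delta+\varepsilon)\bigr).$$
By growing $E_2$ continuously, we can make this change exactly zero. Then $|E_2|/|E_1|\to\Delta_1/|\Delta_2|$ as $\varepsilon,\delta\to0$.

Apply Lemma 1. We have $\|\delta v\|_1=O(\varepsilon)$. Hence $\delta z=O(\varepsilon)$ off $E$, and $Uv'=\delta z+O(\varepsilon)$ on $E$. Also $\langle\mu,Uv'\rangle=\int_E(\mu\,Uv'+v'\,U\mu)$. So (4) gives
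$$J(W')-J(W)=\int_E\bigl[v'(q+U\mu)-vq\bigr]+O(\varepsilon^2)=\sum_i|E_i|\bigl(\Gamma_i+O(\delta+\varepsilon)\bigr).$$
Local maximality yields $\Gamma_1/\Delta_1\le\Gamma_2/\Delta_2$.

Let $\Lambda$ be the supremum of $\Gamma/\Delta$ over pairs with $\Delta>0$. It is finite, and $\Gamma\le\Lambda\Delta$ whenever $\Delta\ne0$. The case $\Delta=0$ follows by continuity in $w$. This proves (i).

The derivative of $P_x$ at $W_x$ toward $w$ is $\langle w-W_x,G(x,\cdot)-\Lambda\rangle$. It is nonpositive for every row $w$, which gives (ii).

If (iii) fails, there is a set $E$ of positive measure on which $\nu>\tau(x)$ and $w$ is bounded away from $0$ and $1$. The second derivative of $P_x(w+t\mathbf 1_E)$ at $t=0$ is then
$$2g(x)\Bigl(\int_Ev\Bigr)\int_Ev(y)\bigl(\nu(y)-\tau(x)\bigr)dy>0,$$
contradicting maximality.

Finally, by (iii) and symmetry, a.e. pair with $0<W(x,y)<1$ satisfies $\nu(y)\le\tau(x)$ and $\nu(x)\le\tau(y)$. Multiplying these gives (5). ∎

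For two typical agents $x_0,x_1$, we denote their data by subscripts and their rows by $w_0,w_1$. On the segment from $w_0$ to $w_1$, the functional $P_0$ is largest at $w_0$, while $P_1$ has nonnegative derivative at $w_1$. Therefore, for $t\in[0,1]$,
$$\begin{aligned}
&f_0\bigl(z_0+t(z_1-z_0)\bigr)\bigl(q_0+t(q_1-q_0)\bigr)-v_0q_0\\
&\qquad\le t\Lambda(D_1-D_0)\le t\bigl[\mu_1(z_1-z_0)+v_1(q_1-q_0)\bigr].
\end{aligned} \tag{6}$$

## V. Structure of the Optimal Graphon below Saturation

Let $L_\star=L_\star(\theta)$ be the largest $L>0$ with
$$h(L)\sinh L\le1\quad\text{and}\quad L\tanh(L/2)\le1.$$
Both left sides are strictly increasing in $L$. Put $\beta_\star(\theta)=L_\star/h(L_\star)$.

**Assumption 1 (No saturation).** The graphon $W$ satisfies $\bar\beta\,(J(W)-\theta)<L_\star$.

Every row has $\langle w,v\rangle\le\int v=J(W)-\theta$. So the assumption gives $\beta(x)\langle w,v\rangle<L_\star$ for all $x$ and $w$, and it gives $\sup\kappa<1$.

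**Proposition 2.** *If $\bar\beta\le\beta_\star(\theta)$, then Assumption 1 holds for all $\rho\in(0,1)$ and all $W\in\mathcal W_\rho$. If $\theta\ge0.44$, this covers every $\bar\beta<4$.*

*Proof.* Since $\bar\beta h(L_\star)\le L_\star$, the map in (1) preserves $\{c\le v\le h(L_\star)\}$. Thus $v\le h(L_\star)$, with strict inequality wherever $D<1$. It follows that $\bar\beta\int v<L_\star$.

For $\theta\ge0.44$ the second constraint defining $L_\star$ is the active one. Then $L_\star=1.5434\ldots$ and $h(L_\star)<0.385$, so $\beta_\star>4$. ∎

### A. Nested Neighborhoods

**Lemma 3.** *Let $W$ be a local maximizer satisfying Assumption 1, and let $x_0,x_1$ be typical.*

*(i) If $\beta_1>\beta_0$ and $z_1\le z_0$, then $w_1=w_0$.*

*(ii) If $\beta_1\ge\beta_0$ and $z_1\ge z_0$, then $\nu(y)<\min(\nu_0,\nu_1)$ for a.e. $y$ with $w_0(y)>w_1(y)$.*

*Proof.* (i) If $z_0=0$, both rows vanish, so assume $z_0>0$. The derivative of $Lh'(L)$ is $h'(L)(1-L\tanh(L/2))$, which is positive on $[0,L_\star)$. Hence $f_1'>f_0'$ on $[0,z_0]$, and $f_1-f_0$ increases strictly from $0$ there.

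Adding $P_1(w_1)\ge P_1(w_0)$ and $P_0(w_0)\ge P_0(w_1)$ gives
$$(f_1-f_0)(z_1)\,q_1\ge(f_1-f_0)(z_0)\,q_0.$$
Therefore $q_1\ge q_0$. By concavity $g_1\ge f_1'(z_0)>g_0$, so $\mu_1>\mu_0$.

Suppose $v_1<v_0$. Since $f_1(z_0)>v_0$, there is a point $s=z_1+t(z_0-z_1)>z_1$, with $t\in(0,1)$, at which $f_1(s)=v_0$. Inequality (6) with the indices exchanged gives
$$(v_0-v_1)q_1\le\mu_0(s-z_1)=\beta_0h'(L_0)q_0(s-z_1).$$
Concavity gives $v_0-v_1\ge\beta_1h'(L_0)(s-z_1)$. Together these imply $\beta_1q_1\le\beta_0q_0$, a contradiction.

Thus $v_1\ge v_0$, and so $G(x_1,\cdot)>G(x_0,\cdot)$. Lemma 2(ii) gives $w_1\ge w_0$. Since $z_1\le z_0$, the rows are equal.

(ii) First let $z_1=z_0$. By (i) we may assume $\beta_1=\beta_0$, so $v_1=v_0$. If $\mu_1\ne\mu_0$, Lemma 2(ii) orders the rows, and they are equal. If $\mu_1=\mu_0$, then $(w_0+w_1)/2$ also maximizes $P_1$, with the same $z$ and $q$. Lemma 2(iii) then gives $\nu(y)\le\tau_1<\nu_1=\nu_0$ a.e. where the rows differ.

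Now let $z_1>z_0$. Put $\tilde L=\beta_0z_1$ and $\tilde v=h(\tilde L)$, and define
$$\alpha=\frac{\tilde v-v_0}{v_1}>0,\qquad\gamma=\frac{v_1-\tilde v}{v_1}\ge0.$$
At $t=1$, inequality (6) reads $(v_1-v_0)q_0\le\mu_1(z_1-z_0)+(v_1-\tilde v)q_1$. Multiplying by $g_0/(\mu_1v_1)$ gives
$$(\alpha+\gamma)\frac{\mu_0}{\mu_1}\le\frac{g_0(z_1-z_0)}{v_1}+\gamma\frac{g_0}{g_1}. \tag{7}$$

For $L_0\le L\le L_1$ and $u=h(L)-c$, the identities (2) give
$$\frac{h'(L_0)}{h'(L)}=1+\frac{u^2-u_0^2}{h'(L)}\le1+2(u-u_0)\sinh L\le1+2\kappa_1\frac{h(L)-v_0}{v_1}. \tag{8}$$
Integrate (8) against $h'(L)\,dL$ over $[L_0,\tilde L]$. Since $\kappa_1<1$, we obtain
$$g_0(z_1-z_0)<v_1(\alpha+\alpha^2).$$
Since $h(L)/L$ decreases, $\beta_0/\beta_1=\tilde L/L_1\le\tilde v/v_1=1-\gamma$. Using (8) at $L_1$, we obtain
$$g_0/g_1\le(1-\gamma)(1+2\alpha+2\gamma)\le1+2\alpha+\gamma.$$
The right side of (7) is therefore less than $(\alpha+\gamma)(1+\alpha+\gamma)$. Hence
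$$\mu_0-\mu_1<\nu_1(v_1-v_0).$$

For a.e. $y$ with $w_0(y)>w_1(y)$, Lemma 2(ii) gives $G(x_0,y)\ge G(x_1,y)$. This says $\nu(y)(v_1-v_0)\le\mu_0-\mu_1$, so $\nu(y)<\nu_1$. It also forces $\mu_0>\mu_1$, and hence $\nu_1<\nu_0$. ∎

**Theorem 1.** *For any rationality profile, let $W$ be a local maximizer satisfying Assumption 1. Then the rows of typical agents are $\{0,1\}$-valued and totally ordered. Moreover, $\beta(x)>\beta(x')$ implies $W_x\ge W_{x'}$ for typical $x,x'$.*

*Proof.* Since $\sup\kappa<1$, (5) shows that $W\in\{0,1\}$ a.e. Consider the set of quadruples $(x,x',y,y')$ with
$$W(x,y)=W(x',y')=1,\qquad W(x,y')=W(x',y)=0.$$
By Lemma 3(i), any two typical agents can be labeled so that Lemma 3(ii) applies. With either labeling of $x,x'$, one of $y,y'$ lies in $\{w_0>w_1\}$. So a.e. quadruple in the set satisfies
$$\min(\nu(y),\nu(y'))<\min(\nu(x),\nu(x')).$$
The set is invariant under exchanging $(x,x')$ with $(y,y')$, so the reverse inequality also holds a.e. on it. The set is therefore null.

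Thus a.e. pair of rows is $\{0,1\}$-valued and ordered. These conditions are closed in $L^1\times L^1$, so they hold for all typical pairs. The last claim follows from Lemma 3(i). ∎

### B. The Number of Blocks

In this subsection there are $K$ types, and $W$ is a local maximizer satisfying Assumption 1. By Theorem 1, $W$ is a threshold graphon [11]. We first put it in the usual normal form.

By nestedness and symmetry, a.e. row $W_x$ is the indicator of an upper level set of $D$, of measure $D(x)$. With $T(y)=|\{D\ge D(y)\}|$, this gives
$$W(x,y)=\mathbf 1\{T(y)\le D(x)\}=\mathbf 1\{T(x)\le D(y)\}\quad\text{a.e.} \tag{9}$$
Define the two *sides* $S_0=\{T>D\}$ and $S_1=\{T\le D\}$. Since $T$ is a nonincreasing function of $D$, all degrees in $S_0$ are smaller than all degrees in $S_1$. By (9), $W=\omega$ a.e. on $S_\omega\times S_\omega$ for $\omega=0,1$.

We discard a null set of agents so that, for each remaining $x$, these identities hold for a.e. $y$, and $x$ is typical within its own side. Write
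$$N(x)=\{y:T(y)\le D(x)\},\qquad F(E)=\int_Eg.$$

A *triple* consists of agents $x^-,x,x^+$ on one side, with strictly increasing degrees. It determines the sets
$$Y=N(x)\setminus N(x^-),\qquad Y'=N(x^+)\setminus N(x),\qquad X=\{D(x^-)<D<D(x^+)\}.$$
The set $X$ lies on the side of the triple. The sets $Y,Y'$ have positive measure and lie a.e. on the other side. Call the triple *positive* if
$$\Bigl(\nu(x)-\sup_{Y\cup Y'}\tau\Bigr)\Bigl(\frac1{F(Y)}+\frac1{F(Y')}\Bigr)>\int_X(\nu+\tau)g. \tag{10}$$
Call two triples *disjoint* if their open intervals $(D(x^-),D(x^+))$ are disjoint.

**Lemma 4.** *There are at most $K+3$ pairwise disjoint positive triples.*

*Proof.* Let $K_\omega$ be the number of types meeting $S_\omega$ in positive measure. By Theorem 1, at most one type meets both sides, so $K_0+K_1\le K+1$. It suffices to show that $S=S_\omega$ contains at most $K_\omega+1$ such triples.

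*Step 1: the second variation.* Let $\eta$ be bounded and supported on $S$. Suppose that $\eta$ has integral zero on each type and that $\int D\eta=0$. These are at most $K_\omega+1$ linear conditions.

For small $|t|$, let $\varphi_t$ be the inverse of $x\mapsto\int_0^x(1+t\eta)$, and put $W^t(x,y)=W(\varphi_t(x),\varphi_t(y))$. The map $\varphi_t$ preserves types, and $W^t\to W$ in $L^1$ as $t\to0$. The density of $W^t$ is
$$\rho+2t\int D\eta+t^2\omega\Bigl(\int\eta\Bigr)^2=\rho.$$
Its steady state is $v_t\circ\varphi_t$, where $v_t(x)=f_x(z_t(x))$ and $z_t=W((1+t\eta)v_t)$. By the implicit function theorem in $L^\infty$, we have $z_t=z+t\zeta+O(t^2)$, where $\zeta$ is the unique solution of
$$\zeta=W(v\eta+g\zeta). \tag{11}$$
Using $1=q-W\mu$ as in Lemma 1,
$$\begin{aligned}
J(W^t)-J(W)&=\int q\bigl(v_t-v-g(z_t-z)\bigr)+t\int q\eta v_t\\
&=t\int qv\eta+t^2Q(\eta)+O(t^3),
\end{aligned}$$
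where
$$Q(\eta)=\int\mu\zeta\eta-\int\tau g\zeta^2.$$
Adding the expansions for $t$ and $-t$ shows that $Q(\eta)\le0$. Hence no $K_\omega+2$ bounded functions supported on $S$ have a positive definite Gram matrix under $Q$.

*Step 2: point masses.* Allow $\eta$ to contain finitely many point masses in $S$, reading $W=\omega$ on all of $S\times S$ in (11). Then
$$Q(\eta)=\omega\int\mu\,d\eta\int v\,d\eta+\langle g\zeta,W(\mu\eta)\rangle-\int\tau g\zeta^2,\qquad \zeta=(I-Wg)^{-1}W(v\eta).$$
This expression is continuous in the two scalar integrals and in $W(\mu\eta),W(v\eta)\in L^2$. By typicality within $S$, a point mass can be approximated in these four quantities by normalized indicators of subsets of $S$. Positive definiteness is an open condition, so the conclusion of Step 1 extends to such measures.

*Step 3: one direction for each triple.* Given a triple, define
$$\psi=\frac{\mathbf 1_Y}{F(Y)}-\frac{\mathbf 1_{Y'}}{F(Y')},\qquad
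\xi=\frac{\delta_x-\delta_{x^-}}{F(Y)}-\frac{\delta_{x^+}-\delta_x}{F(Y')},\qquad Z=W(g\psi).$$
Then $W\xi=\psi$ a.e., and $W\xi=0$ on $S$. Since $\int g\psi=0$, the function $Z$ vanishes off $S$. By nestedness, $0\le Z\le1$, $Z(x)=1$, and $Z=0$ off $X$.

Define $\eta$ by $v\eta=\xi-gZ\,dy$. The solution of (11) is then $\zeta=W\xi+Z$, and
$$Q(\eta)=\nu(x)\Bigl(\frac1{F(Y)}+\frac1{F(Y')}\Bigr)-\int\tau g\psi^2-\int_X(\nu+\tau)gZ^2.$$
Since $\int g\psi^2=1/F(Y)+1/F(Y')$, condition (10) gives $Q(\eta)>0$.

For two disjoint triples in $S$, we have $\zeta_1\zeta_2=0$ a.e. Moreover, $\zeta_1$ vanishes on a set carrying $\eta_2$, and conversely. So $\eta_1$ and $\eta_2$ are orthogonal under $Q$. Thus $K_\omega+2$ pairwise disjoint positive triples would contradict Step 2. ∎

**Theorem 2.** *Suppose there are $K$ types. Every local maximizer satisfying Assumption 1 is a $\{0,1\}$-valued SBM with at most $4K+18$ blocks. Apart from a possible block of isolated agents, its blocks $B_1,\dots,B_n$ can be ordered so that $B_i$ is joined to $B_j$ exactly when $i+j\ge n+1$. In particular, if $\bar\beta\le\beta_\star(\theta)$, the global maximum is attained at every density, and only by such graphons.*

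*Proof.* *Step 1: there are finitely many degrees.* Otherwise, choose agents $x_k$ with strictly monotone degrees. Let $X_k$ be the set of agents with degree between $D(x_k)$ and $D(x_{k+1})$, inclusive. Let $Y_k=N(x_k)\triangle N(x_{k+1})$.

Degrees vary monotonically along each of these two sequences of sets. By Theorem 1, each sequence eventually stays within one type and one side. Nested rows satisfy $\|W_s-W_{s'}\|_1=|D(s)-D(s')|$. Hence $(\nu,\tau)$ converges uniformly along $X_k$ to a limit $(\nu_X,\tau_X)$, and along $Y_k$ to a limit $(\nu_Y,\tau_Y)$. Since $\sup\kappa<1$ and $\inf\nu>0$, we have $\tau_X<\nu_X$ and $\tau_Y<\nu_Y$.

If $\nu_X\ge\nu_Y$, take the triples formed by $x_{k-1},x_k,x_{k+1}$. The first factor in (10) tends to $\nu_X-\tau_Y>0$, the second tends to infinity, and the right side stays bounded.

If $\nu_Y>\nu_X$, choose $y_k\in Y_k$. These agents have strictly monotone degrees. By (9), $N(y_k)\triangle N(y_{k+1})\subseteq X_k\cup X_{k+1}$ up to a null set. The same reasoning applies to the triples formed by $y_{k-1},y_k,y_{k+1}$. Null sets are harmless here, since the proof of Lemma 4 uses only the essential supremum in (10).

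In either case, large even $k$ give infinitely many disjoint positive triples. This contradicts Lemma 4.

*Step 2: the block pattern.* Let $B_1,\dots,B_n$ be the classes of equal positive degree, in increasing order. By typicality they have positive measure. Their neighborhoods are $n$ distinct nonempty upper unions of these classes. Therefore
$$N(B_i)=B_{n+1-i}\cup\dots\cup B_n,$$
and $B_i\subseteq S_0$ exactly when $2i\le n$.

Let $\nu_k,\tau_k,\kappa_k$ now denote maxima over $B_k$, and let $F_k=F(B_k)$. Then $\sum F_k\le\bar\beta/4<1$. By Theorem 1, each of $\beta$, $u$, and $q$ is nondecreasing from one block to the next, so $\tau_{k-1}\le\tau_k$.

*Step 3: each interior pair of blocks gives a positive triple.* Let $2\le i\le n/2-1$ and $j=n+1-i$. Form one triple from $B_{i-1},B_i,B_{i+1}\subseteq S_0$ and another from $B_{j-1},B_j,B_{j+1}\subseteq S_1$. In each, choose the middle agent to maximize $\nu$ in its block.

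Suppose neither triple is positive. Write $b=F_i$. Since $\tau\le\nu$, the failure of (10) gives
$$\tau_j\ge(1-\epsilon)\nu_i,\qquad\tau_i\ge(1-\epsilon')\nu_j, \tag{12}$$
where
$$\epsilon=2b\,\frac{F_jF_{j-1}}{F_j+F_{j-1}},\qquad\epsilon'=2b\,\frac{F_jF_{i-1}}{b+F_{i-1}}.$$
Put $s=F_j/(F_j+F_{j-1})$. We have $F_j+F_{j-1}\le1-b$ and $F_{i-1}/(b+F_{i-1})\le1-b$. Hence
$$\epsilon+\epsilon'\le2b(1-b)\,s(2-b-s)\le2b(1-b)(1-b/2)^2\le\frac{2b}{(1+b)^2}\le\frac12.$$
The third inequality uses $(1+b)(1-b)\le1$ and $(1+b)(1-b/2)^2\le1$. Combining (12) with $\tau_j\le\nu_j$ and $\tau_i\le\kappa_i\nu_i$ gives
$$\kappa_i\ge(1-\epsilon)(1-\epsilon')\ge1-\frac{2b}{(1+b)^2}>\frac1{(1+b)^2}. \tag{13}$$

We now prove the opposite bound. Let $x$ be a most rational agent of $B_i$, so that $\kappa(x)=\kappa_i$. Put
$$\lambda=\frac{u(x)}{v(x)},\qquad t=\frac1{z(x)}\int_{B_i}v.$$
On $B_i$, the value of $z$ is constant and $gz=Lh'(L)\le u\le\lambda v$. Therefore $b\le\lambda t\le t$.

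Since $B_i$ is disjoint from $N(x)$, we have $(1+t)z(x)\le\int v$. Thus $L'=(1+t)L(x)$ is less than $L_\star$. Use the identity
$$h(L)\sinh L=\sinh^2(L/2)+c\sinh L.$$
At $L(x)$, the two terms on the right equal $\lambda\kappa_i$ and $(1-\lambda)\kappa_i$. Since $\sinh((1+t)r)\ge(1+t)\sinh r$ for $r\ge0$,
$$1>h(L')\sinh L'\ge\kappa_i(1+t)(1+\lambda t)\ge\kappa_i(1+b)^2.$$
This contradicts (13), so at least one of the two triples is positive.

*Step 4: counting.* The even values of $i$ in $[2,n/2-1]$ give at least $\lfloor(n-2)/4\rfloor$ pairwise disjoint positive triples. Lemma 4 yields $n\le4K+17$. The isolated agents add at most one block. The final assertion follows from Propositions 1 and 2. ∎

**Corollary 1.** *For a bimodal profile, suppose Assumption 1 holds throughout $\mathcal W_\rho$ and $\rho\notin\{(1-\ell)^2,\,1-\ell^2\}$. Then the steady state of every local maximizer is nonconstant on at least one type. Every type-aligned SBM is strictly suboptimal.*

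*Proof.* Suppose $a$ is constant on each type. Then so is $z$, and nested rows with equal $z$ coincide. Thus $W$ is type-aligned, with block values $w_{HH}\le w_{HM}\le w_{MM}$ in $\{0,1\}$. Since $0<\rho<1$, its density is one of the two excluded values.

A type-aligned SBM has a steady state that is constant on types, so it cannot be a maximizer. ∎

Together with Proposition 1, this disproves Theorem 1 of [1] and the global optimality of type-aligned models.

**Remark 1.** If $\bar\beta\le\beta_\star$, a global maximizer also exists for profiles with infinitely many values. Approximate $\beta$ uniformly by positive nondecreasing step profiles bounded by $\bar\beta$. By Theorems 1 and 2, their maximizers can be relabeled within types to be nondecreasing in each variable. Such graphons form a compact subset of $L^1$. By contraction, $J$ is Lipschitz in $\beta$, uniformly in $W$. Any limit point is therefore a global maximizer.

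## VI. Edge Density Allocation without the Saturation Condition

The results of this section do not use Assumption 1. Let $L^\dagger$ be the positive solution of
$$h(L)(\sinh L-L)=L\,(h(L)-c),$$
whose uniqueness is shown below. Put $u^\dagger=h(L^\dagger)-c$ and $\beta^\dagger(\theta)=L^\dagger/h(L^\dagger)$.

**Theorem 3.** *Let $d=\beta^\dagger/\bar\beta$. For every profile and every $W\in\mathcal W_\rho$,*
$$J(W)\le\frac12+\frac{u^\dagger\rho}d. \tag{14}$$
*Equality holds exactly when a.e. agent is either isolated or has rationality $\bar\beta$ and degree $d$. For a bimodal profile with $d^2<\rho\le d(1-\ell)$, the graphons attaining equality are precisely the global maximizers. Some of them are not SBMs with any finite number of blocks.*

*Proof.* Regard $L$ as a function of $u=\frac12\tanh(L/2)$. Let $r(u)=u/L$, extended continuously by $r(0)=1/4$ and $r(1/2)=0$. On $[0,1/2]^2$, define
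$$H(u,u')=r(u)(u'+c)+r(u')(u+c).$$
The steady state satisfies $u=r(u)\,\beta\,Wv$. By symmetry,
$$J(W)-\frac12\le\frac{\bar\beta}2\iint W(x,y)\,H(u(x),u(y))\,dx\,dy. \tag{15}$$

We now maximize $H$. By (2),
$$A(u):=-r'(u)=\frac{\sinh L-L}{L^2},$$
which increases from $0$ to $\infty$. The function $R(u)=r(u)/(u+c)$ is positive and decreasing on $[0,1/2)$. So $A=R$ has exactly one solution, and this is the equation defining $u^\dagger$.

We have $\partial_uH=(u'+c)(R(u')-A(u))$. This is negative for $u$ near $1/2$, so a maximizer has $u,u'<1/2$. It is then positive at $u=0$, so every maximizer is interior. At such a point $A(u)=R(u')$ and $A(u')=R(u)$, and hence $A(u)R(u)=A(u')R(u')$. But
$$A(u)R(u)=\frac{\sinh L-L}{L^3}\cdot\frac u{u+c}$$
is strictly increasing. Thus $u=u'=u^\dagger$ is the only maximizer, with value $2u^\dagger/\beta^\dagger$. Now (15) gives (14).

Equality forces $\beta=\bar\beta$ and $u=u^\dagger$ for a.e. agent of positive degree. Then (1) gives $L^\dagger=\bar\beta Dh(L^\dagger)$, so $D=d$. Conversely, for a graphon of this kind, the profile equal to $h(L^\dagger)$ on the connected agents and $c$ elsewhere solves (1) and attains equality.

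In the bimodal case, take an interval of machines of length $\rho/d\in(d,1-\ell]$ and identify its endpoints to form a circle. Join two of its points when their circular distance is at most $d/2$, and isolate all other agents. This graphon has density $\rho$ and attains (14). Distinct points of the circle have distinct rows, so it is not an SBM. ∎

By (14), Assumption 1 holds throughout $\mathcal W_\rho$ whenever
$$\bar\beta\bigl(c+\bar\beta\rho\,u^\dagger/\beta^\dagger\bigr)<L_\star. \tag{16}$$
This extends Section V beyond $\beta_\star$ at low densities. For all parameters, block models remain nearly optimal.

**Proposition 3.** *Suppose there are $K$ types. For every $k\ge1$, some SBM in $\mathcal W_\rho$ with at most $Kk$ blocks has value at least $\max J-Ck^{-2}$, where $C$ depends only on $\bar\beta$.*

*Proof.* Let $W$ be a global maximizer. For typical agents of the same type with $z_1>z_0$, inequality (6) at $t=1$ and concavity give
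$$(v_1-v_0)q_0\le\mu_1(z_1-z_0)\le(v_1-v_0)q_1.$$
So $z$ and $q$ are similarly ordered within each type. Divide each type into $k$ cells by cutting the range of $z+q$ into equal intervals. On each cell, $z,q,v,\mu$ vary by $O(1/k)$.

Let $\Pi$ be the operator that averages over cells. Put $W'=\Pi W\Pi\in\mathcal W_\rho$ and $U=W'-W$. With $\hat v=\Pi v-v$ and $\hat\mu=\Pi\mu-\mu$, both
$$Uv=\Pi W\hat v+\Pi z-z\quad\text{and}\quad U\mu=\Pi W\hat\mu+\Pi q-q$$
are $O(1/k)$ in $L^\infty$. Since $\hat v$ and $\hat\mu$ have mean zero on each cell,
$$\langle\mu,Uv\rangle=\langle\hat\mu,z-\Pi z\rangle+\langle q-\Pi q,\hat v\rangle+\langle\hat\mu,W\hat v\rangle=O(k^{-2}).$$
Finally, $\langle\mu,Uv'\rangle=\langle\mu,Uv\rangle+\langle U\mu,\delta v\rangle$. By Lemma 1, every term of (4) is $O(k^{-2})$. ∎

## VII. Numerical Results

The values in this section are rounded evaluations of the scalar equations above.

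### A. The Two Rationality Thresholds

| $\theta$ | $L_\star$ | $\beta_\star$ | $\beta^\dagger$ |
|---|---|---|---|
| 0.1 | 1.194 | 1.79 | 2.13 |
| 0.2 | 1.303 | 2.22 | 2.60 |
| 0.3 | 1.431 | 2.82 | 3.24 |
| 0.4 | 1.543 | 3.64 | 4.13 |

If $\beta_M\le\beta_\star$, every maximizer is a finite SBM, for all $\ell$ and $\rho$. If $\beta^\dagger<\beta_M<4$, this fails on an open set of pairs $(\ell,\rho)$, by Theorem 3. In each row of the table, $\beta^\dagger$ exceeds $\beta_\star$ by less than 20%.

### B. The Water-Filling Example

The example in [1] has $\theta=0.3$, $\beta_H=2$, $\beta_M=3.99$, and $\ell=0.5$. Here $u^\dagger/\beta^\dagger\approx0.1111$, so (16) holds for all $\rho\le0.35$. Theorems 1 and 2 apply on this range, and Corollary 1 applies except at $\rho=0.25$.

At $\rho=0.1$, water-filling links all machines with weight $0.4$ and gives $J\approx0.5248$. A clique of machines of mass $\sqrt{0.1}$ gives $J\approx0.5287$. This raises the gain over the baseline $1/2$ by about 15%.

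Condition (5) applies at every density. Each of the nine graphons in Table I of [1] has a block with a fractional weight. Inserting the tabulated adoption levels into (3) gives $\kappa(x)\kappa(y)<1/4$ on that block. None of the nine is therefore an $L^1$-local maximizer.

## VIII. Conclusions

We determined the structure of optimal graphons for logit coordination under an explicit non-saturation condition. First, their neighborhoods are nested and ordered by rationality, for any profile. Second, with $K$ types they are SBMs with at most $4K+18$ blocks, so the design problem reduces to choosing finitely many block masses. Third, with two types, some identical agents must be treated differently at all but at most two densities.

Three questions remain open. The exact threshold up to which every maximizer is a finite SBM is not known. Outside Assumption 1 and the region solved in Theorem 3, we do not know whether some finite SBM always attains the maximum. Finally, we have not shown that $4K+18$ is sharp, and we expect fewer blocks to suffice.

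## References

[1] Z. Wang, V. A. Phi, and M. M. Vasconcelos, "Graphon design for human-machine coordination under bounded rationality: Optimality of stochastic block models," arXiv:2608.27851, 2026.

[2] B. Skyrms, *The Stag Hunt and the Evolution of Social Structure*. Cambridge University Press, 2004.

[3] H. Shirado and N. A. Christakis, "Locally noisy autonomous agents improve global human coordination in network experiments," *Nature*, vol. 545, pp. 370–374, 2017.

[4] F. Parise and A. Ozdaglar, "Graphon games: A statistical framework for network games and interventions," *Econometrica*, vol. 91, pp. 191–225, 2023.

[5] M. Belhaj, S. Bervoets, and F. Deroïan, "Efficient networks in games with local complementarities," *Theoretical Economics*, vol. 11, pp. 357–380, 2016.

[6] Y. Sun, W. Zhao, and J. Zhou, "Sequential network design," arXiv:2409.14136, 2024.

[7] R. Ahlswede and G. O. H. Katona, "Graphs with maximal number of adjacent pairs of edges," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 32, pp. 97–120, 1978.

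[8] Z. Wang, E. Akyol, and M. M. Vasconcelos, "Learning to coordinate over networks with bounded rationality," arXiv:2604.07751, 2026.

[9] C. Radin and L. Sadun, "Emergence in graphs with near-extreme constraints," arXiv:2411.14556, 2024.

[10] L. Lu, "Finite-step realizations of extremal graphon eigenvalues," arXiv:2612.22504, 2026.

[11] P. Diaconis, S. Holmes, and S. Janson, "Threshold graph limits and random threshold graphs," *Internet Mathematics*, vol. 5, pp. 267–320, 2008.
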